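# Two variance changes, logarithmically many false credible sets: what variational backfitting does with surplus components

Claude

*Autonomous unpublished manuscript*

**Abstract.** PRISCA, the method of Cappello and Madrid Padilla, detects changes in the variance of a Gaussian sequence of length $T$. It multiplies $L$ single change point models and fits them by backfitting from a null start. Its use rests on the observation that surplus components end up diffuse. We show that this fails in large samples.

For almost every fixed signal with at least two changes, suppose that $L\to\infty$ and $L=o(T/\log T)$. Then after any fixed number of sweeps the number of detections, counted before overlaps are removed, diverges.

For two changes we prove more. Exclude one tie among the parameters and let $C\log T\le L\le T^{\eta/100}$, with $0<\eta<1/2$. With probability tending to one, both changes are located, but at least $c\log T$ pairwise disjoint credible sets contain no change point. They persist for $T^{1-\eta}$ sweeps and are present when the usual stopping rule fires. If the two changes go in opposite directions, no diverging cap on the size of a set removes them all.

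Finally, for $L=3$ and an open set of signals with two changes, a false set survives forever with probability bounded away from zero.

## 1 Introduction

A change point analysis should say how many changes there are, where they are, and how uncertain their locations are. Bayesian models answer all three questions, but at a computational price. Exact recursions for product partition models take quadratic time [2, 8], and Markov chain samplers can be slow.

Wang et al. [13] proposed a cheaper route. One stacks $L$ models with a single change each and fits them in turn, each to the residuals of the others. This is coordinate ascent on a mean-field evidence lower bound (ELBO). A sweep costs $O(TL)$, and every component returns a credible set for one location. Cappello and Madrid Padilla [5] developed the construction for changes in variance, under the name PRISCA. Berlind et al. [3] extended it to changes in both mean and variance.

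The number $K$ of changes is unknown, so $L$ is taken larger than needed. In [5] this is supported by three empirical observations: surplus components become diffuse, components that describe the same change disappear as the iterations proceed, and few iterations are required. The localization theorems in [3, 5] concern a single change. They leave open what the algorithm returns when there are several, which is the case it was designed for.

### 1.1 Our contributions and related work

We analyze the algorithm of [5] from its null start, with independent Gaussian data and a fixed signal. Three mechanisms determine its output.

First, the opening sweep is a greedy expansion of the log variance into steps. With two or more changes this expansion never terminates, so surplus components are spent on ever smaller corrections.

Second, once the overall fit is good, backfitting nearly stops moving the individual components. The corrections are therefore frozen.

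Third, a correction of size $d$ is located only to within about $d^{-2}$ observations. At each such scale the noise has a fixed positive chance of imitating a separate change. It then captures the correction and holds it away from the true change.

These mechanisms give the following results.

(a) For almost every signal with $K\ge2$, if $L\to\infty$ and $L=o(T/\log T)$, the components after any fixed number of sweeps converge to the terms of the greedy expansion (Theorem 1).

(b) For $K=2$, outside one tie and with $L$ between a multiple of $\log T$ and a small power of $T$, the output at the stopping time contains at least $c\log T$ disjoint false credible sets (Theorem 2).

(c) For $L=3$ and an open set of signals with $K=2$, no stopping rule makes the estimated number of changes consistent (Theorem 3).

Wang et al. [13] give an example in which their algorithm misses two nearby changes. Our changes are well separated, and they are found. Berlind et al. [3] note that the detection rule of [5], which accepts sets of size up to $T/2$, can give false positives. They lower the cap to $\log^{1+\delta}T$. Theorem 2 covers that cap when the two changes go in opposite directions. Their full procedure differs from the one studied here, and we make no claim about it. Recent work on coordinate ascent variational inference studies contraction and local stability [6, 12], whereas we follow one trajectory from the null start.

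The greedy expansion is a multiplicative form of matching pursuit [9, 11]. The first step of our freezing argument is the fractional likelihood bound used in [1, 4, 14].

Section 2 describes the model and the algorithm. Section 3 states the results and proves the freezing inequality, and Section 4 discusses their scope. The remaining proofs are in the Supplementary Material.

## 2 Model for multiple changes in variance

Fix $K\ge2$, knots $0\le u_1<\dots<u_K<1$, and positive levels $v_1,\dots,v_K$ with $v_k\ne v_{k-1}$, where $v_0=1$. Put $\tau_k=\lfloor u_kT\rfloor+1$. We observe independent $y_i\sim N(0,v(i))$ for $1\le i\le T$, where $v(i)$ equals $1$ before $\tau_1$ and changes to $v_k$ at $\tau_k$. The case $u_1=0$ describes an initial variance different from the nominal one, which the method treats as a change at time 1.

We write
$$\xi_i=y_i^2/v(i),\qquad \Lambda=\log T,\qquad n_t=T-t+1,\qquad \phi(z)=z-1-\log z,$$
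$$\mathbf 1_k(i)=\mathbf 1\{i\ge\tau_k\},\qquad \|g\|=T^{-1}\sum_i|g(i)|.$$
Constants $c,C>0$ may depend on all fixed parameters. They never depend on $T$, on $L$ or on the number of sweeps.

### 2.1 How the model is fitted

A component is a pair $(t,w)$. Under the prior $\pi$, the location $t$ is uniform on $\{1,\dots,T\}$, and independently $w\sim\mathrm{Gamma}(a,a)$ with $a>0$ fixed. Component $l$ adds $g_l(i)=\mathbf 1\{i\ge t_l\}\log w_l$ to the log precision.

The algorithm maintains a product law $\prod_{l\le L}q_l$, with expectation $E$. Let $m_l(i)=Ee^{g_l(i)}$ and $\bar g_l=Eg_l$. To *update* component $l$, it forms the residuals $r_i=y_i^2\prod_{l'\ne l}m_{l'}(i)$ and sets
$$q_l(t,w)\propto \pi(t,w)\exp\Big\{\tfrac12\sum_{i\ge t}\big(\log w-(w-1)r_i\big)\Big\}.\tag{1}$$
A *sweep* updates $l=1,\dots,L$ in order.

The null start is $m_l\equiv1$. We represent it by the law $q_0$ obtained from (1) with $r\equiv1$. This convention does not affect the iterates.

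Given $t$, the law of $w$ is $\mathrm{Gamma}(a_t,b_t)$, where $a_t=a+n_t/2$ and $b_t=a+\frac12\sum_{i\ge t}r_i$. Its mean is $\hat w_t=a_t/b_t$. Let $\alpha_l$ be the law of $t$. Stirling's formula and (1) give
$$\log\alpha_l(t)=\text{const}+a_t\,\phi(b_t/a_t)+O(\Lambda),\tag{2}$$
$$2\log\frac{q_l(t+1,w)}{q_l(t,w)}=(w-1)r_t-\log w.\tag{3}$$

Fix $p\in(0,1)$. The credible set $\mathcal{CS}_l$ collects times in decreasing order of $\alpha_l$ until their mass exceeds $p$. We will use the following fact:
$$\alpha_l(A)>\frac{1+p}2\quad\Longrightarrow\quad|\mathcal{CS}_l|\le|A|\ \text{ and }\ \mathcal{CS}_l\subset\Big\{t:\alpha_l(t)\ge\frac{1-p}{2|A|}\Big\}.\tag{4}$$
It holds because the level set on the right has mass greater than $p$. A component is *detected* if $|\mathcal{CS}_l|\le\kappa$. In [5] the cap is $\kappa=T/2$, and a later step removes overlapping sets.

Put $\psi=\log v+\sum_lg_l$. The log likelihood ratio against the truth is $\ell(\psi)=\frac12\sum_i\{\psi_i-\xi_i(e^{\psi_i}-1)\}$. We call
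$$\mathcal E=-E\ell(\psi)+\sum_lKL(q_l\|\pi)\tag{5}$$
the *energy*. It equals the true log likelihood minus the ELBO. An update lowers it by exactly $KL(q_l^{\rm old}\|q_l^{\rm new})$. The algorithm stops as soon as a sweep lowers it by less than a tolerance $\epsilon$.

### 2.2 The greedy expansion

Let $z$ be a positive function on $[0,1]$ that equals $1$ before $u_1$ and jumps only at knots. Define
$$Z(u)=\frac1{1-u}\int_u^1z,\qquad Q(u)=(1-u)\phi(Z(u))=\max_{w>0}\int_u^1\{\log w-(w-1)z\}.\tag{6}$$
Start from $z^{(0)}=v$, viewed as a function on $[0,1]$. At step $l$, compute $Z$ and $Q$ from $z^{(l-1)}$ and set
$$k_l=\arg\max_kQ(u_k),\qquad\delta_l=-\log Z(u_{k_l}).$$
Obtain $z^{(l)}$ by multiplying $z^{(l-1)}$ by $e^{\delta_l}$ on $[u_{k_l},1]$. This recursion is deterministic. Lemma 1 shows that every $\delta_l$ is nonzero and that every knot is used.

## 3 Theory

### 3.1 Any number of changes

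**Assumption 1.** At every step of the greedy expansion the maximizer $k_l$ is unique.

By Lemma 1, this holds for Lebesgue-almost every choice of knots and levels.

**Theorem 1.** *Suppose that Assumption 1 holds, $L\to\infty$ and $L\log T=o(T)$. For all fixed $l,n\ge1$, after $n$ sweeps,*
$$E\|g_l-\delta_l\mathbf 1_{k_l}\|\to0\qquad\text{and}\qquad|\mathcal{CS}_l|/T\to0$$
*in probability. In particular, the number of components detected with $\kappa=T/2$ tends to infinity in probability.*

The allowed range includes $L\propto\sqrt{T/\log T}$, one of the choices suggested in [5]. Theorem 1 leaves room to hope that further sweeps, or the removal of overlaps, will clean up the output. The next result shows that false sets remain at the stopping time and that they do not overlap.

### 3.2 Two changes

For $K=2$ put $\rho=(1-u_2)/(1-u_1)$.

**Assumption 2.** We have $K=2$, the number $\eta\in(0,1/2)$ is fixed, and:

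a. $\phi((1-\rho)v_1+\rho v_2)\ne\rho\,\phi(v_2)$.

b. $\log T/\log(1/\rho)\le L\le T^{\eta/100}$.

c. Either $\kappa=T/2$, or $(v_1-1)(v_2-v_1)<0$ and $\kappa=\kappa_T\le T$ is any sequence tending to infinity.

Condition a only excludes a tie at the first greedy step.

**Theorem 2.** *Suppose that Assumption 2 holds. There is $c>0$ such that the following statements hold with probability tending to one.*

*(a) For every tolerance $\epsilon\ge T^{-1+2\eta}$, the algorithm stops within $T^{1-\eta}$ sweeps.*

*(b) After each of the first $T^{1-\eta}$ sweeps, and for every $l\le\eta\log T/(10\log(1/\rho))$, the set $\mathcal{CS}_l$ lies within distance $L^2(\log T)^{17}\rho^{-l}$ of $\tau_{k_l}$. In particular, components 1 and 2 locate the two changes.*

*(c) There is a set $\mathcal J$ of at least $c\log\kappa$ components such that, after each of the first $T^{1-\eta}$ sweeps, every $j\in\mathcal J$ satisfies*
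$$|\mathcal{CS}_j|\le\kappa,\qquad\operatorname{dist}(\mathcal{CS}_j,\{\tau_1,\tau_2\})\ge\kappa^{\eta/16},\qquad\mathcal{CS}_j\cap\mathcal{CS}_l=\emptyset\ \text{ for all }l<j.$$

A rule that discards a set when it meets an earlier one keeps all the false sets in (c). More generally, any rule that discards a detected set only when it meets a retained one must report a point at distance at least $\kappa^{\eta/16}$ from both changes.

Clearing the false sets by further iteration, if it is possible at all, takes at least of order $T^{2-\eta}$ operations. The next result shows that it is not always possible.

**Theorem 3.** *Let $K=2$ and $L=3$. Fix $u_1<u_2$ and $v_2<1$, and let $v_1>1$ be fixed and close enough to $1$. Then, with probability bounded away from zero as $T\to\infty$, the following holds after every sweep $n\ge1$. The three credible sets have bounded size, they are pairwise disjoint, and one of them contains no change point.*

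### 3.3 Backfitting freezes once the fit is good

The following inequality holds for any positive variance sequence and any $L$. Put $H(\psi)=\sum_i\log\cosh(\psi_i/2)$.

**Proposition 1.** *Let $T\ge3$. With probability at least $1-2/T$, every state of the algorithm has $\mathcal E\ge-\Lambda$, and the following holds with $C$ depending only on $a$.*

*Suppose that some state has $\mathcal E\le G$, where $L\Lambda\le G\le T$, and let $\bar g_l^\circ$ be the value of $\bar g_l$ in that state. Then $EH(\psi)\le CG$ in that state and all later ones. After at most $n$ further updates of component $l$, where $n\ge1$,*
$$E\|g_l-\bar g_l^\circ\|\le C\sqrt{G/T}\,\min\{n,\sqrt{nG}\}.$$

*Proof.* For fixed $\psi$, the variables $e^{\ell(\psi)}$ and $e^{(\ell(\psi)+H(\psi))/2}$ have mean one under the law of the data. Let $\pi'$ be the prior with $a/2$ in place of $a$. By Markov's inequality, with probability at least $1-2/T$,
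$$\int e^{\ell}\,d\pi^{\otimes L}\le T\qquad\text{and}\qquad\int e^{(\ell+H)/2}\,d\pi'^{\otimes L}\le T.$$
The Donsker–Varadhan inequality then gives $\mathcal E\ge-\Lambda$ and
$$EH\le-E\ell+2\sum_lKL(q_l\|\pi')+2\Lambda.$$

The divergence of $\mathrm{Gamma}(a_t,b_t)$ from $\mathrm{Gamma}(a,a)$ equals $a\phi(\hat w_t)$ plus the divergence of $\mathrm{Gamma}(a_t,a_t)$ from $\mathrm{Gamma}(a,a)$. The latter lies in $[0,C\Lambda]$. The same identity holds with $\mathrm{Gamma}(a/2,a/2)$ as reference and $a/2$ as coefficient. Therefore
$$2KL(q_l\|\pi')\le KL(q_l\|\pi)+C\Lambda,$$
and so $EH\le\mathcal E+CL\Lambda\le CG$. Jensen's inequality gives $E\|\psi\|\le\Delta:=C\sqrt{G/T}$.

This has two consequences. Since $\|E\psi\|\le\Delta$ before and after each update, one update moves $\bar g_l$ by at most $2\Delta$. Since the components are independent,
$$E\|g_l-\bar g_l\|\le E\|\psi-E\psi\|\le2\Delta.$$
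Two versions of $q_l$ at total variation distance at most $1/2$ can be coupled to agree with probability at least $1/2$. Their means therefore differ by at most $8\Delta$.

The divergences between successive versions of $q_l$ sum to at most $G+\Lambda\le2G$. By the inequalities of Pinsker and Cauchy–Schwarz, the corresponding total variation distances sum to at most $\sqrt{nG}$. Cut the updates into blocks, closing a block when its accumulated distance first exceeds $1/2$. There are at most $1+2\sqrt{nG}$ blocks, and each moves $\bar g_l$ by at most $8\Delta+2\Delta$. The total movement is also at most $2n\Delta$. Adding $E\|g_l-\bar g_l\|\le2\Delta$ completes the proof. ∎

## 4 Discussion

In the setting of Theorem 2 the variance itself is estimated well. The proof gives $E\|\psi\|\le C\sqrt{L\Lambda^8/T}$ after one sweep. What fails is the reading of each concentrated component as a separate change. The good fit is in fact what freezes the components. This suggests merging components and refitting in place of deleting overlapping sets, although we prove nothing about such a repair.

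No theorem of [5] is contradicted. The oracle rows of its varying mean experiment, with $K=4$ and $L=8$, overestimate $K$ by $0.29$ at $T=500$ and by $0.34$ at $T=1000$. This is compatible with our results. Our constants are not explicit and we have run no simulations, so we do not claim to explain those numbers.

Several cases remain open. We prove the existence of disjoint false sets only for $K=2$. The choice $L=\lfloor T/30\rfloor$ used in the main simulations of [5] is not covered. We do not know whether logarithmically many false sets survive infinitely many sweeps. Finally, our results concern the trajectory of the algorithm and say nothing about the global maximizer of the ELBO.

# SUPPLEMENTARY MATERIAL

## 5 Auxiliary lemmas

**Lemma 1.**

*(a) Every $\delta_l$ is nonzero, $z^{(l)}\to1$, and every knot is used.*

*(b) If all ratios $(1-u_j)/(1-u_k)$ with $j\ne k$ are irrational, then Assumption 1 holds for almost every $(v_1,\dots,v_K)$.*

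*(c) Let $z$ be as in Section 2.2, and suppose that $u_k$ uniquely maximizes $Q$ among the knots. Then $Q(u_k)$ exceeds $Q$ at all other points of $\{0,u_1,\dots,u_K,1\}$ by a margin $\mu>0$. With $w=1/Z(u_k)$,*
$$\begin{gathered}Q(u)\le Q(u_k)-\mu|u-u_k|,\\ (w-1)z(u_k+)-\log w\le-\mu,\qquad(w-1)z(u_k-)-\log w\ge\mu.\end{gathered}\tag{7}$$
*The last inequality is omitted if $u_k=0$.*

*(d) Suppose that $K=2$ and Assumption 2a holds. Then:*

- *The knots $k_l$ alternate, and $|\delta_l|\rho^{-l/2}$ has a positive limit along each parity.*
- *$|z^{(l)}-1|\le C\rho^{l/2}$, and the margin at step $l$ is at least $c\rho^l$.*
- *The coefficients $\delta_l$ with $l\ge2$ have one sign at knot 1 and the other sign at knot 2.*
- *$\delta_1$ has the sign of $\delta_1+\delta_3+\delta_5+\cdots$. If $(v_1-1)(v_2-v_1)<0$, it also has the sign of $\delta_3$.*

*Proof.* (a) We have $\delta_l=0$ only if $Z=1$ at every knot, that is, only if $z^{(l-1)}\equiv1$. Since $K\ge2$, neither $z^{(0)}$ nor $z^{(1)}$ is identically one.

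Suppose that $z^{(l)}\equiv1$ for the first time at some $l\ge2$. Then $z^{(l-1)}$ is a single nontrivial step, so its $Z$ differs from $1$ at every knot. But its $Z$ equals $1$ at the knot used in step $l-1$, a contradiction.

Each step lowers $\int\phi(z)\ge0$ by $\max_kQ(u_k)$. Hence $Z(u_k)\to1$ for all $k$, and $z^{(l)}\to1$. This requires every knot to be used.

(b) Fix a finite sequence of knots and run the recursion along it. The resulting values $Z_j=Z(u_j)$ and $Z_k=Z(u_k)$ are positive rational functions of the levels. Put $A=1-u_j$ and $B=1-u_k$. If $A\phi(Z_j)=B\phi(Z_k)$ on a set of positive measure, then by analyticity
$$A(Z_j-1)-B(Z_k-1)=A\log Z_j-B\log Z_k$$
on all of $(0,\infty)^K$.

Restrict this identity to a line and differentiate. The left side becomes the derivative of a rational function, so all its residues vanish. The residue of the right side at a complex point is $A\operatorname{ord}Z_j-B\operatorname{ord}Z_k$. Since $A/B$ is irrational, all these orders are zero.

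Thus $Z_j$ and $Z_k$ are constant on every line. Evaluating at $v\equiv1$ shows that both are identically one. By (a), such a tie cannot occur at the maximum. There are only countably many sequences of knots, so (b) follows.

(c) We have $Q(1)=0$. If $u_1>0$, strict convexity gives
$$Q(0)=\phi\big(1+(1-u_1)(Z(u_1)-1)\big)\le c'Q(u_1),$$
where $c'<1$ uniformly for $Z(u_1)$ in compact subsets of $(0,\infty)$. Hence $\mu>0$.

By (6), $Q$ is a maximum of affine functions between consecutive knots, so it is convex there. This gives the first inequality in (7). The integral in (6) at $w=1/Z(u_k)$ lies below $Q$ and touches it at $u_k$. Its one-sided derivatives give the other two inequalities.

(d) The knot just used has $Q=0$, so the knots alternate. After a step at knot 2 the two levels are $(z,1)$. The next two coefficients are $\mp\log\{(1-\rho)z+\rho\}$, and they lead to levels $(z',1)$ with
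$$1/z'-1=\rho\,(1/z-1).\tag{8}$$
This gives the rates. The margin follows as in (c).

The later coefficients have the sign of $1-z$ at knot 1 and of $z-1$ at knot 2. If $k_1=1$, the levels after the first step have weighted mean one, so $\delta_2$ obeys the same rule.

The coefficients at knot $k$ sum to $\log(v_{k-1}/v_k)$. By (7), this sum has the sign of $\delta_1$ when $k=k_1$. If $u_{k_1}=0$, use $\phi(w)>0$ in place of the omitted inequality.

At the other knot all coefficients share the sign of their sum, and $\delta_3$ has the opposite sign. If the two changes go in opposite directions, the two sums have opposite signs, so $\delta_3$ has the sign of $\delta_1$. ∎

Let $\Omega$ be the event that $\sum_i|\log\xi_i|\le CT$ and
$$\Big|\sum_{i\in I}(\xi_i-1)\Big|\le C\big(\sqrt{|I|\Lambda}+\Lambda\big)\qquad\text{for every interval }I.$$
For a suitable $C$, the law of large numbers and Bernstein's inequality give $\mathbb P(\Omega)\to1$.

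The next lemma covers two settings.

- Under Assumption 1, $J\le L$ is fixed, we set $\rho=1/2$ within the lemma, and constants may depend on $J$.
- Under Assumption 2, $J$ is the largest integer with $\rho^{J/2}\ge\Lambda^4T^{-1/2}$. Then $J\le L$.

In both settings put $e_l=\rho^{l/2}$ and $s_l=\Lambda^2/e_l^2$. The *window* of component $l$ is $\{t:|t-\tau_{k_l}|\le s_l\}$.

**Lemma 2.** *On $\Omega$ and for large $T$, the first update of each $l\le J$ puts mass at most $T^{-20}$ outside its window. Inside the window,*
$$|\log\hat w_t-\delta_l|\le\Lambda T^{-1/2}.\tag{9}$$
*After these $J$ updates, $\mathcal E\le\frac T2\int\phi(z^{(J)})+o(T)+CL\Lambda$ in the first setting, and $\mathcal E\le C(\Lambda^8+L\Lambda)$ in the second.*

*Proof.* We use induction on $l$, and write $\tau=\tau_{k_l}$. For $l'<l$, replace $m_{l'}$ by the step from $1$ to $m_{l'}(T)$ at $\tau_{k_{l'}}$. Let $\tilde z$ be $v$ times the product of these steps. By (9), its levels are within $C\Lambda^2T^{-1/2}=o(e_l)$ of those of $z^{(l-1)}$.

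Always $\hat w_t\le a_t/a\le CT$. Each replacement therefore has error $O(T^{-18})$ outside its window and $O(e_{l'})$ inside. Hence
$$\sum_i|r_i-\xi_i\tilde z_i|\le C\Lambda\sum_{l'<l}e_{l'}s_{l'}\le\sqrt T.$$
The indices farther than $s_{l-1}$ from all change points contribute $o(1)$ to this sum.

*Coarse localization.* Put $\tilde Z_t=n_t^{-1}\sum_{i\ge t}\tilde z_i$. For $n_t\ge\Lambda^5$ we obtain
$$b_t/a_t=\tilde Z_t+O(\sqrt{\Lambda/n_t})=Z(t/T)+O(\Lambda^2n_t^{-1/2}),$$
where $Z$ and $Q$ are computed from $z^{(l-1)}$. For $n_t<\Lambda^5$ we have
$$a_t\phi(b_t/a_t)\le b_t+a_t\log(a_t/a)\le C\Lambda^6.$$
Since $|Z-1|\le Ce_l$, formula (2) gives, uniformly in $t$,
$$\log\alpha_l(t)=\text{const}+\tfrac T2Q(t/T)+O(e_l\Lambda^2\sqrt T+\Lambda^6).$$
The error is $o(e_l^2T)$, because $e_l^2T\ge\Lambda^8$.

Fix a small $\nu>0$. By (7), the mass of $|t-\tau|>\nu T$ is at most $e^{-ce_l^2T}$. For the remaining $t$ we have $|\hat w_t-e^{\delta_l}|\le C\nu e_l$. By the Gamma tail bound, $|w-\hat w_t|\le\nu e_l$ outside a set of mass $e^{-ce_l^2T}$.

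*Fine localization.* For such $w$ and small $\nu$, the last two inequalities in (7) hold for $\tilde z$ with margin $ce_l^2$. Put $s'=\lceil s_{l-1}\rceil+1$. Summing (3), for $s_l<s\le\nu T$,
$$2\log\frac{q_l(\tau\pm s,w)}{q_l(\tau\pm s',w)}\le-ce_l^2(s-s')+Ce_l\big(\sqrt{(s-s')\Lambda}+\Lambda\big)+1\le-c\Lambda^2.$$
Here we used $s-s'\ge c\Lambda^2/e_l^2$. This proves the bound on the mass outside the window.

*Sizes.* In the window, $|\tilde Z_t-\tilde Z_\tau|\le Ce_ls_l/T\le T^{-1/2}$. So
$$\log\hat w_t=-\log\tilde Z_\tau+O(\sqrt{\Lambda/T}).$$
The levels of $\tilde z$ thus follow the greedy recursion with an error of this order at each step.

For fixed $J$, the accumulated error has the same order. In the second setting, each step at knot 2 resets the second level to $1+O(\sqrt{\Lambda/T})$, and the first level obeys the contraction (8) up to the same error. The accumulated error is again $O(\sqrt{\Lambda/T})$, uniformly in $l$. This proves (9).

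*Energy.* The divergences in (5) total at most $CL\Lambda$, by the identity in the proof of Proposition 1. Replacing $w$ by $\hat w_t$ leaves $m_l$ unchanged. It alters $\sum_i\bar g_l(i)$ by at most $2$, since
$$-1/a_t\le E(\log w\mid t)-\log\hat w_t\le0.$$
Conditioning the first $J$ locations on their windows then changes $E\ell$ by $o(1)$.

It remains to bound $-\ell(\psi)$ for the resulting functions $\psi$. They are bounded step functions with at most $J+K+1$ pieces. Their Euclidean distance from the sampled $\log z^{(J)}$ is at most $C\sum_{l\le J}(e_l\sqrt{s_l}+\Lambda)\le CJ\Lambda$. On $\Omega$,
$$-2\ell(\psi)=\sum_i\phi(e^{\psi_i})+\sum_i(\xi_i-1)(e^{\psi_i}-1)\le\sum_i\phi(e^{\psi_i})+C\Lambda\sqrt J\,|\psi|_2.$$
In the first setting this is $T\int\phi(z^{(J)})+o(T)$. In the second, $|\psi|_2\le C\Lambda^4$, so it is at most $C\Lambda^8$. ∎

We also need two inequalities that follow by comparing two steps directly. Let $T_0=(1+u_K)T/2$ and $g=\mathbf 1\{\cdot\ge t\}\log w$. Then
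$$|\delta|\,\frac{|t-\tau_k|}T\le C\|g-\delta\mathbf 1_k\|,\qquad|\log w-\delta|\,\mathbf 1\{t\le T_0\}\le C\|g-\delta\mathbf 1_k\|.\tag{10}$$

## 6 Proof of Theorem 1

Fix $\epsilon_0\in(0,1)$. By Lemma 1(a), choose $J\ge l$ with $\int\phi(z^{(J)})\le\epsilon_0$. By Lemma 2, with probability tending to one, the state after $J$ updates has $\mathcal E\le\epsilon_0T$ and $\|\bar g_l-\delta_l\mathbf 1_{k_l}\|=o(1)$.

Apply Proposition 1 with $G=\epsilon_0T$. After $n$ sweeps,
$$E\|g_l-\delta_l\mathbf 1_{k_l}\|\le Cn\sqrt{\epsilon_0}+o(1),$$
where $C$ does not depend on $J$. Since $\epsilon_0$ is arbitrary, the first claim follows.

Since $\delta_l\ne0$, (10) gives $E|t_l-\tau_{k_l}|/T\to0$. Markov's inequality and (4) give the second claim. Thus every fixed component is detected with probability tending to one. ∎

## 7 Proof of Theorem 2

Put
$$G=L\Lambda^8,\qquad\zeta=T^{-2\eta/5},\qquad\omega=\sqrt\zeta,\qquad d_l=|\delta_l|\asymp e_l.$$
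We work on $\Omega$ and on the event of Proposition 1.

By Lemma 2, $\mathcal E\le G$ after $J$ updates. Since $\mathcal E\ge-\Lambda$, the algorithm stops within $2+2G/\epsilon\le T^{1-\eta}$ sweeps. This proves (a). From now on, all statements concern the states up to the end of sweep $T^{1-\eta}$.

### 7.1 The profiles of the components

Every component that has been updated satisfies
$$E\|g_l-\delta_l\mathbf 1_{k_l}\|\le CGT^{-\eta/2}\le\zeta.\tag{11}$$
For $l\le J$ this follows from Lemma 2 and Proposition 1. For $l>J$ it follows from Proposition 1, because $\|\bar g_l\|\le2/T$ under $q_0$ and $d_l\le C\Lambda^4T^{-1/2}$.

At any update, Jensen's inequality gives
$$\log r_i\ge\log y_i^2+\sum_{l'\ne l}\bar g_{l'}(i).$$
The right side has bounded norm $\|\cdot\|$, since $\sum_ld_l<\infty$ and $L\zeta\to0$. The inequality of arithmetic and geometric means then gives $\hat w_t\le C$ for $t\le T_0$.

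For these $t$, the event $w>2C$ contributes an exponentially small amount to the mean of $w$. Below $2C$, $w$ is a Lipschitz function of $\log w$. So (10) and (11) give, for $i\le T_0$,
$$m_l(i)=1+(e^{\delta_l}-1)\,\alpha_l(t\le i)+O(\zeta),\qquad\bar g_l(i)=\delta_l\,\alpha_l(t\le i)+O(\zeta).\tag{12}$$

Fix $\nu>0$ so that the intervals of radius $2\nu T$ around $\tau_1$ and $\tau_2$ are disjoint and end before $T_0$. Define
$$P_l(i)=|\alpha_l(t\le i)-\mathbf 1_{k_l}(i)|,$$
the probability that component $l$ lies on the wrong side of $i$. By (10), $d_lP_l(i)\le C\zeta$ when $|i-\tau_{k_l}|\ge\nu T$.

Call every component $l\ge2$ *regular*. Call component 1 regular if $\delta_1\delta_3>0$. By Lemma 1(d), regular components at the same knot have the same sign, and component 1 is regular if the changes go in opposite directions.

If component 1 is not regular, we claim that in each state there is $\varpi\ge0$ with
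$$P_1(i)\le\varpi(i)+C\zeta\quad\text{for }|i-\tau_{k_1}|\le\nu T,\qquad\sum_i\varpi(i)\le CG.\tag{13}$$
In the first sweep this follows from Lemma 2.

In later sweeps, condition on a value of $(t_1,w_1)$ that is on the wrong side of $i$. If $i<\tau_{k_1}$, require also that $\log w_1$ be within a small constant of $\delta_1$. This excludes mass at most $C\zeta$. By (12), the conditional mean of $\psi_i$ is then close to
$$\mp\Big\{\delta_1+\sum_{l=3,5,\dots}\delta_lP_l(i)\Big\}.$$
The expression in braces lies between $\delta_1$ and $\delta_1+\delta_3+\cdots$. These two numbers are nonzero and have the same sign. Jensen's inequality therefore gives $P_1(i)\le CE\log\cosh(\psi_i/2)+C\zeta$, and Proposition 1 gives (13).

Put $M=G\Lambda$ if component 1 is not regular. Otherwise put $M=0$ and $\varpi=0$. In both cases $\sum_i\xi_i\varpi(i)\le CM$.

### 7.2 One component near its change point

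Consider an update of a regular component $l$ with $e_l\ge T^{-\eta/20}$. Write $\tau=\tau_{k_l}$ and $\varsigma=\operatorname{sign}\delta_l$. Call $(t,w)$ *good* if $|t-\tau|\le\nu T$ and $|\log w-\delta_l|\le\omega$. By (10) and (11), the other pairs have mass at most $C\omega$.

Define
$$\chi_{l'}(i)=\big|\log\{1+(e^{\delta_{l'}}-1)\alpha_{l'}(t\le i)\}-\delta_{l'}\mathbf 1_{k_{l'}}(i)\big|.$$
It lies between $(1-Cd_{l'})d_{l'}P_{l'}(i)$ and $Cd_{l'}P_{l'}(i)$. Let $X(i)$ be the sum of $\chi_{l'}(i)$ over the other regular components at the same knot that have been updated. By (12), for $|i-\tau|\le\nu T$,
$$\log(r_i/\xi_i)=-\delta_l\mathbf 1_{k_l}(i)+\beta_\pm\mp\varsigma X(i)+O(\varpi(i)+\omega).\tag{14}$$
The upper signs apply for $i\ge\tau$ and the lower signs for $i<\tau$.

In the first sweep, $\beta_\pm=\log z^{(l)}(u_{k_l}\pm)$. In later sweeps we may take $\beta_\pm=0$, since $z^{(L)}=1+O(\zeta)$. The sign rule following (8) shows that $\varsigma\beta_+\le0\le\varsigma\beta_-$. Moreover, $\beta_+=0$ at knot 2.

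Put
$$\theta_\pm=e^{\mp\delta_l},\qquad W_+(s)=\sum_{\tau\le i<\tau+s}(\xi_i-1),\qquad W_-(s)=\sum_{\tau-s\le i<\tau}(\xi_i-1).$$
Insert (14) into (3). Since $\xi_i\ge0$, the terms $\beta_\pm$ and $X$ can only lower the density as $t$ moves away from $\tau$. Also $\omega\Lambda=o(d_l^2)$. Hence, for good $w$ and $0\le s'\le s\le\nu T$,
$$2\log\frac{q_l(\tau\pm s,w)}{q_l(\tau\pm s',w)}\le(1-\theta_\pm)\{W_\pm(s)-W_\pm(s')\}-(1+o(1))\phi(\theta_\pm)(s-s')+O(d_lM).\tag{15}$$
To the right of $\tau_2$, this becomes an equality when we subtract from the right side the *repulsion*
$$|1-\theta_+|\sum_{s'\le i-\tau<s}\xi_i\,\big|1-e^{-\varsigma X(i)}\big|.\tag{16}$$

*Proof of (b).* On $\Omega$, the right side of (15) with $s'=0$ is at most $-cd_l^2s+CG\Lambda$. So the mass beyond distance $CG\Lambda/d_l^2$ from $\tau$ is at most $C\omega$. Since $\omega=o(d_l^2/(G\Lambda))$, (4) shows that $\mathcal{CS}_l$ lies within that distance.

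If component 1 is not regular, (13) and monotonicity give $\alpha_1(|t-\tau_{k_1}|\ge s)\le CG/s+C\zeta$. By (4), $\mathcal{CS}_1\subset\{\alpha_1\ge c/G\}$, which lies within distance $CG^2$ of $\tau_{k_1}$. This proves (b).

### 7.3 Capture by the noise

Let $j$ be a component at knot 2 with
$$\kappa^{-\eta/25}\le e_j\le\kappa^{-\eta/30}.\tag{17}$$
Uniformly in this range, $j\to\infty$ and $M^2e_j\to0$. Let $d_*$ be the limit of $d_l/e_l$ at knot 2, and set
$$\bar d=d_*e_j,\qquad h=4/\bar d^{\,2},\qquad\gamma_l=d_l/\bar d,\qquad B_\pm(x)=\pm\varsigma h^{-1/2}W_\pm(hx).$$
Then $\gamma_j\to1$ and $\omega h\to0$. We measure distance from $\tau_2$ in units of $h$. Thus $q_l(x)$ means $q_l(\tau_2+hx,w)$ for a good pair, and $P_l(x)$ means $P_l(\tau_2+\lfloor hx\rfloor)$.

Fix $1<\sigma<\min\{2,1/\rho\}$. For a large constant $D$ and a small $\epsilon_1\le1/D$, let $\mathcal A_j$ be the event that, for all $x\in h^{-1}\mathbb N$,
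$$|B_+(x)-\sigma\min(x,D)|\le\epsilon_1(x^{1/3}+x),\qquad|B_-(x)|\le\epsilon_1(x^{1/3}+x).$$
For this definition we extend $(\xi_i)$ to an independent two-sided sequence.

We show that on $\mathcal A_j$ component $j$ has the properties in (c). The slope $\sigma$ is too small to attract earlier components and large enough to attract $j$. Once $j$ has been attracted, its repulsion keeps the later components away. The constants below do not depend on $D$.

**Step 1: earlier components.** Let $l<j$ be regular and at knot 2, and write $\gamma=\gamma_l$. The ratio $2\phi(\theta_\pm)/(\bar d\,|1-\theta_\pm|)$ is always at least $c\gamma$. For bounded $\gamma$ it equals $\gamma+o(1)\ge1/\rho-o(1)$. In all cases it exceeds $\sigma$ by at least $c\gamma$. Also $d_lM=o(\gamma^{1/2})$.

So (15) gives, for $0\le x'\le x$,
$$\log\frac{q_l(\pm x)}{q_l(\pm x')}\le-c\gamma^2(x-x')+C\epsilon_1\gamma(x^{1/3}+x)+o(\gamma^{1/2}).\tag{18}$$
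Divide each side of $\tau_2$ into cells of $\lceil h\gamma^{-3/2}\rceil$ sites, numbered from zero. This number of sites tends to infinity. For small $\epsilon_1$, (18) bounds the good mass of cell $m\ge1$ by $e^{-c\gamma^{1/2}m}$ times that of cell zero. Hence
$$\alpha_l(|t-\tau_2|\ge hx)\le Ce^{-c\gamma^{3/2}x}+C\omega.\tag{19}$$
Summing over these components,
$$\sum_{l<j}\gamma_l\int_0^DP_l\le C\sum_{l<j}\gamma_l^{-1/2}+o(1)\le C.\tag{20}$$

For $x\ge D/2$, averaging (18) over $x'\in[0,1]$ gives $\alpha_l(\tau_2+hx)\le Ce^{-cD}/h+C\omega$. By (19) and (4), $\mathcal{CS}_l\subset\{\alpha_l\ge c/h\}$. So for large $D$ the set $\mathcal{CS}_l$ lies to the left of $\tau_2+Dh/2$.

**Step 2: component $j$.** Let $Y=\sum\gamma_lP_l$, where the sum is over the updated regular components $l\ne j$ at knot 2. Suppose that, when $j$ is updated,
$$\int_0^DY\le c_0D\tag{21}$$
for a small constant $c_0$. Since $Y$ is nonincreasing on $[0,D]$, this implies $\int_x^DY\le c_0(D-x)$.

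We first bound the repulsion between $x$ and $x''$, where $0\le x\le x''\le D$. It is at most $C\bar d\sum_ld_l\sum_i\xi_iP_l(i)$.

Let $S_l$ be $(t_l-\tau_2)/h$, truncated to $[0,D]$. Write $P_l(i)$ as the expectation of an indicator. The bound on $W_+$ in $\mathcal A_j$ then shows that replacing $\xi_i$ by $1$ costs at most
$$CD\sum_ld_l\,ES_l^{1/3}.$$
For $l<j$, (19) gives $ES_l^{1/3}\le C\gamma_l^{-1/2}+C(D\omega)^{1/3}$, and $d_l\gamma_l^{-1/2}=(d_l\bar d)^{1/2}$. For the later components, $\sum_{l>j}d_l\to0$. The cost is therefore $o(1)$, and the repulsion is at most
$$C\int_x^DY+o(1)\le Cc_0(D-x)+o(1).$$

Now take $x''\in[D-1,D]$. The equality form of (15) gives
$$\log\frac{q_j(x'')}{q_j(x)}\ge(\sigma-1-Cc_0)(D-x)-C\qquad\text{for }0\le x\le x''.$$
Choose $c_0$ so that the coefficient is positive.

For $x\ge x''$, (15) gives $\log\{q_j(x)/q_j(x'')\}\le C-c|x-D|$. For $x\le0$ it gives $\log\{q_j(x)/q_j(0)\}\le C-c|x|$. Average over $x''$ and integrate over good $w$. Apart from a remainder of total mass $C\omega$, we obtain
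$$\alpha_j(\tau_2+hx)\le Ch^{-1}e^{-c|x-D|}.\tag{22}$$

**Step 3: later components.** Suppose that (22) holds. Fix $\sigma'\in(\sigma,2)$. There is $C_1$ such that $P_j(x)\ge\sigma'/2$ for $0\le x\le D-C_1$.

Fix a small $\gamma_0>0$, and consider an update of a component $l>j$ at knot 2 with $\gamma_l\ge\gamma_0$. There are boundedly many such components, and Section 7.2 applies to them. Keep only the term $\chi_j$ in (16). For $0\le x'\le1\le x$, half of the repulsion is then at least
$$\gamma_l\,\sigma\{\min(x,D-C_1)-x'\}-o(1).$$
Here we used $d_ld_jh/2=(2+o(1))\gamma_l$ and, on $\mathcal A_j$, $\max_{s\le Dh}|W_+(s)|=o(h)$.

This cancels the ramp in $B_+$ up to a constant, so
$$\log\frac{q_l(x)}{q_l(x')}\le C+C\epsilon_1x-(1-o(1))\gamma_0^2(x-1).$$
For small $\epsilon_1$, averaging over $x'$ gives $\int_0^DP_l\le C(\gamma_0)$.

The components with $\gamma_l<\gamma_0$ contribute at most $C\gamma_0D$ to $\int_0^DY$, wherever they are located. Together with (20), this gives
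$$\int_0^DY\le C+C(\gamma_0)+C\gamma_0D.$$
Choose $\gamma_0$ small, then $D$ large, then $\epsilon_1$ small. Then (21) holds.

**Conclusion of the induction.** At the first update of $j$ no later component has been updated, so (21) follows from (20). Steps 2 and 3 then alternate, and (22) holds after every sweep under consideration.

By (22) and (4), $\mathcal{CS}_j\subset\tau_2+h[D-C,D+C]$. For large $D$ and $T$, this set has size at most $\kappa$, and its distance from both changes is at least $\kappa^{\eta/16}$.

By Step 1, it misses the sets of the earlier regular components at knot 2. By (b), it misses those of the earlier components at knot 1. If component 1 is not regular, it also misses $\mathcal{CS}_1$, because then $G^2=o(h)$.

### 7.4 Counting the captured components

The law of $(\xi_{\tau_2+i})_{i\in\mathbb Z}$ does not depend on $T$, so we may use one sequence for all $T$. By the Komlós–Major–Tusnády theorem [10], there are independent Brownian motions $V_\pm$ such that, almost surely,
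$$W_\pm(s)=\sqrt2\,V_\pm(s)+O(\log(1+s)).$$

Let $\mathcal A'_j$ be defined like $\mathcal A_j$, with $\sqrt2V_\pm$ in place of $W_\pm$, with $\epsilon_1/2$ in place of $\epsilon_1$, and for all real $x>0$. As $h\to\infty$, we have $h^{-1/2}\log(1+s)=o((s/h)^{1/3})$ uniformly in $s\ge1$. So almost surely $\mathcal A'_j$ implies $\mathcal A_j$ for all large $j$.

The event $\mathcal A'_j$ has positive probability. Indeed, Wiener measure lives on the separable Banach space of continuous functions that are $o(x^{1/3})$ at zero and $o(x)$ at infinity, with norm $\sup_x|f(x)|/(x^{1/3}+x)$. It gives positive mass to every ball around a Cameron–Martin function, and the ramp is such a function.

Passing from $j$ to $j+2$ multiplies $h$ by $\rho^{-2}$. Brownian scaling by a fixed factor different from one is ergodic: it is a time shift of the stationary Ornstein–Uhlenbeck process. By Birkhoff's theorem [7], the events $\mathcal A'_j$ almost surely occur with a positive deterministic frequency.

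The two ends of the range (17) are distinct positive multiples of $\log\kappa$. Hence, with probability tending to one, $\mathcal A_j$ holds for at least $c\log\kappa$ indices in that range. Let $\mathcal J$ be the set of these indices. This proves (c). ∎

## 8 Proof of Theorem 3

**Margins.** Put $x_0=(1-\rho)v_1+\rho>1$. Consider the following pairs of residual levels, one family for each component:
$$(z,v_2),\ z\in[1,v_1];\qquad(v_1,x),\ x\in[1,v_1];\qquad(v_1/x,1/x),\ x\in[x_0,v_1].\tag{23}$$
We claim that the unique maximizing knots are 2, 1 and 2, respectively.

- For the first family this holds at $z=1$ by strict convexity. It therefore holds when $v_1$ is close to $1$.
- For the second, $Z(u_1)\ge Z(u_2)\ge1$ and $Z(u_1)>1$.
- For the third, $Z(u_1)=x_0/x\in[1-\rho+\rho/x,\,1]$, so $\phi(Z(u_1))<\rho\,\phi(1/x)$.

By compactness, for small $\nu$ the margins stay bounded below when the levels are multiplied by factors in $[e^{-2\nu},e^{2\nu}]$.

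**The event.** Let $D$ be a large integer and put $\tau'=\tau_2+D$. We require $\Omega$ and two further conditions.

1. $|y_i^2-1|\le1/D$ for $\tau_2\le i<\tau'$.
2. Consider sums of $s\le\nu T$ consecutive terms $\xi_i-1$, taken in either direction from $\tau_1$, leftwards from $\tau_2-1$, or rightwards from $\tau'$. All of them are at most $As^{2/3}$ in absolute value.

The first condition has positive probability, which does not depend on $T$. The second is independent of the first, and it has probability at least $1/2$ for a large $A$ that does not depend on $D$. So the event has probability bounded away from zero. Constants below do not depend on $D$, and $T$ is large given $D$.

**The induction.** In this section write $w_l=m_l(T)$, $\lambda=v_2w_1$ and $x=1/w_2$. Put $(t_1^*,t_2^*,t_3^*)=(\tau',\tau_1,\tau_2)$. We show that, once the relevant components have been updated,
$$\alpha_l(|t-t_l^*|\ge s)\le C_le^{-c_ls},\qquad|\log\lambda|\le\nu,\qquad x\in[x_0-o(1),\,v_1+o(1)].\tag{24}$$
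We show at the same time that each update sees residual levels within the allowed perturbation of (23).

Suppose that this holds so far. The coarse localization in Lemma 2 applies with $e_l$ of order one. The next update therefore puts all but $e^{-cT}$ of its mass in any fixed small neighborhood of $(t/T,w)=(u_k,1/Z(u_k))$, where $k$ is the maximizing knot. Up to a uniform $o(1)$, the updates are
$$w_1\leftarrow\frac1{v_2w_2w_3},\qquad x\leftarrow(1-\rho)v_1+\rho\lambda w_3,\qquad w_3\leftarrow\frac x\lambda.$$
Thus $\lambda$ starts at $1+o(1)$ and changes by $o(1)$ per sweep. Also $x$ follows the contraction $x\leftarrow(1-\rho)v_1+\rho x+o(1)$, started at $1$. This gives the bound on $x$. It also gives the claim on the residual levels, as long as $|\log\lambda|\le\nu$.

**Locations.** Near $\tau_2$ we have $m_2m_3=1+O(v_1-1+\nu)$. For component 1, the increments (3) therefore have drift close to $\phi(1/v_2)>0$ to the left of $\tau'$ and close to $-\phi(v_2)<0$ to its right. The noise over $s$ steps is at most $CAs^{2/3}$. This gives the tail bound in (24) for $l=1$, with constants that do not involve the other tail bounds.

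Consequently $m_1$ differs from a step at $\tau'$ by at most $Ce^{-c|i-\tau'|}$. For component 3, replacing $m_1$ by this step changes sums of (3) by $O(1)$. Up to errors that are small with $\nu$ and $1/D$, the drift is at least $\phi(x)$ to the left of $\tau_2$. To the right of $\tau_2$ it is $-\phi(1/x)$, both before and after $\tau'$. Since $x\ge x_0-o(1)$, this gives the tail bound for $l=3$.

Near $\tau_1$ the profiles $m_1$ and $m_3$ equal $1$ up to exponentially small errors. So (7) gives the tail bound for $l=2$.

**The restoring force.** It remains to keep $|\log\lambda|\le\nu$. Near $t_l^*$ we have $|\hat w_t-\hat w_{t_l^*}|\le C|t-t_l^*|/T$. The tail bounds therefore give
$$w_l\sum_{i\ge t_l^*}r_i=n_{t_l^*}+O(1)$$
after each update. Let $R=\sum_{i\ge\tau'}y_i^2\asymp T$. The update of component 3, and the update $w_1\mapsto w_1'$ that follows it, satisfy
$$w_2w_3(D+w_1R)=n_{\tau'}+D+O(1),\qquad w_1'w_2w_3R=n_{\tau'}+O(1).$$
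Subtracting, and using $w_2w_3=1/\lambda+o(1)$, we obtain
$$(w_1'-w_1)\,w_2w_3R=D\{1/\lambda-1+o(1)\}+O(1).$$
Every step of $\lambda$ is thus $O(D/T)$. If $D\ge C/\nu$, the step points towards $1$ whenever $\nu/2\le|\log\lambda|\le\nu$. This closes the induction, for all sweeps.

By (24) and (4), each $\mathcal{CS}_l$ lies within a constant distance of $t_l^*$, and that constant does not depend on $D$. For large $D$ the three sets are disjoint, and $\mathcal{CS}_1$ contains neither $\tau_1$ nor $\tau_2$. ∎
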